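\documentclass[11pt]{amsproc}

\usepackage{amssymb, amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Extending Complex Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a frame which does phase retrieval on a subspace of $\C^N$ of fixed codimension $p$, we determine, for all large $N$, the least number of vectors that must be added to do phase retrieval on $\C^N$. We also determine the least number needed to join two such frames on $\C^p\oplus\C^q$, for all large $q$. Both answers are given by one topological invariant, which is periodic in the dimension. In particular, for $p\ge3$ the first minimum takes every value from $2N+p-1$ to the dimension count $2N+2p-3$, each along an arithmetic progression of dimensions. The main step is to show that, in this range, whatever count is topologically possible is attained by actual vectors.
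\end{abstract}

\maketitle

\section{Introduction}

Balan, Casazza and Edidin \cite{BCE} proved that a real frame does phase retrieval exactly when it has the complement property. Cahill, Casazza, Jasper and Woodland \cite{CCJW} used this to study how many vectors must be added to a given family before it does phase retrieval. They showed \cite[Theorem 4.3]{CCJW} that joining frames which do phase retrieval on $\R^p$ and $\R^q$ takes exactly $p+q-1$ new vectors. Their argument checks the complement property, so over $\C$ it gives only a lower bound.

In the complex case, work has concentrated on building a frame from nothing. Conca, Edidin, Hering and Vinzant \cite{CEHV} proved that $4N-4$ generic vectors suffice in $\C^N$, and that this is minimal for $N=2^k+1$. Vinzant \cite{V} saved one vector in $\C^4$, and M.~Kim \cite{K} did so in $\C^6$. Heinosaari, Mazzarella and Wolf \cite{HMW}, and later Wang and Xu \cite{WX}, obtained lower bounds from the topology of projective spaces. Finkelstein \cite{F} found a bound special to vectors by taking a signal orthogonal to many of them. Recently Huang and J.~Kim \cite{HK} showed that ten vectors fail in $\C^4$, by restricting a normal bundle to the hyperplane orthogonal to one of the vectors. These results leave open whether topological bounds are attained by vectors in general.

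We show that, when a large subspace is already measured, the right topological bound is attained. Let $\Phi_1$ and $\Phi_2$ do phase retrieval on $\C^p$ and $\C^q$, and put $N=p+q$. Our main result, Theorem \ref{main}, says that for each $p$ and all large $q$ the least number of vectors to be added is
\[
2q+e(p,q)\ \text{ for }\Phi_1\cup\Phi_2,\qquad\qquad 2N-1+e(p,N)\ \text{ for }\Phi_2\text{ alone}.
\]
Here $e(p,q)$ is the least $e$ such that the stable inverse of $q$ copies of the Hopf bundle reduces, compatibly, to real rank $e-i$ over each $\CP^{p-1-i}\subset\CP^{p-1}$. Counting dimensions gives $2p-2$ in place of $e$. For $p\ge 3$ the true value is periodic in $q$ and takes every value from $p$ to $2p-2$ (Theorem \ref{values}), so the saving can be linear in $p$. We do not estimate how large $q$ must be.

The lower bound extends the arguments of \cite{F,HK} to a whole flag. Most of the work is in the construction. A continuous solution can be approximated by a polynomial one, and polynomials can be evaluated using auxiliary unknowns. However, each auxiliary unknown changes the bundle, and hence the problem to be solved. We arrange $R$ blocks of unknowns, each performing one matrix multiplication, on a square grid. A solution for the enlarged problem then needs only $\sqrt R(\log R)^{O(1)}$ multiplications, so the same blocks can compute it. We borrow bounded width programs from complexity theory \cite{BC}, rational step functions from Newman \cite{N}, and rounding to a cubical skeleton from Federer and Fleming \cite{FF}.

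\section{Frame Theory}

This section turns both problems into questions about real linear equations depending on a parameter. Throughout, $p=n+1$, $U=\C^p$, $S$ is the unit sphere of $U$, and $\T$ is the unit circle. For a complex vector space, $\dim$ is the complex dimension. A \emph{generic} choice is one made outside a countable union of semialgebraic sets of lower dimension.

\begin{definition}
Vectors $\{\varphi_j\}$ in a complex Hilbert space do {\bf phase retrieval} if $|\langle x,\varphi_j\rangle|=|\langle y,\varphi_j\rangle|$ for all $j$ implies $x\in\T y$.
\end{definition}

\begin{definition}
An {\bf equation} on a complex vector space $V$ is a pair $(\alpha,\beta)\in U^*\times V^*$. A {\bf system} of $k$ equations defines, for each $u\in U$, the real linear map
\[
F_u:V\to\R^k,\qquad F_u(v)=\big(\im(\overline{\alpha_j(u)}\beta_j(v))\big)_{j=1}^k .
\]
A {\bf stress} at $u$ is a vector $t\in\R^k$ orthogonal to the range of $F_u$.
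\end{definition}

Given $t$ and $u$ we always write $\tau_j=t_j\overline{\alpha_j(u)}$. Thus $t$ is a stress if and only if $\sum_j\tau_j\beta_j=0$. Since $F_{cu}(v)=F_u(\bar cv)$, it is enough to consider $u\in S$. We also note that, for $u\ne0$ and $v$ in any complex vector space,
\begin{equation}\label{real}
\overline{\alpha(u)}\alpha(v)\in\R\ \text{ for all functionals }\alpha\quad\Longleftrightarrow\quad v\in\R u .
\end{equation}

\begin{proposition}\label{reduce}
Let $\Phi_1$ and $\Phi_2$ do phase retrieval on $U$ and $\C^q$. Given $\Phi=\{\varphi_j\}\subset U\oplus\C^q$, put $\beta_j=\langle\cdot,\varphi_j\rangle$ and $\alpha_j=\beta_j|_U$.
\begin{enumerate}
\item $\Phi\cup\Phi_1\cup\Phi_2$ does phase retrieval if and only if $F_u$ is injective on $\C^q$ for all $u\in S$.
\item $\Phi\cup\Phi_2$ does phase retrieval if and only if $\ker F_u=\R u$ for all $u\in S$.
\end{enumerate}
\end{proposition}

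\begin{proof}
(1) Up to a global phase, the inequivalent signals not separated by $\Phi_1\cup\Phi_2$ are the pairs $(u,v)$, $(u,cv)$ with $u,v\neq0$ and $c\in\T\setminus\{1\}$. Their squared measurements with $\Phi$ differ by $2F_u(\ii(1-c)v)$.

(2) If $\Phi_2$ does not separate $x$ and $y$, we can rotate $y$ so that $u=x-y\in U$. Put $v=\ii(x+y)$. Every pair $(u,v)$ arises in this way, and the squared measurements with $\Phi$ differ by $F_u(v)$. For $u\ne0$ we have $x\in\T y$ if and only if $v\in\R u$.
\end{proof}

\begin{lemma}\label{generic}
We have:
\begin{enumerate}
\item Consider a family of equations on $V$, parametrized polynomially by a real affine space. Suppose that for every $u\in S$ their common kernel $Z_u$ has real dimension $d$. If $k\ge2\dim V-d+2n$, then $k$ generic members satisfy $\ker F_u=Z_u$ for all $u\in S$.
\item A generic linear map $\C^k\to\C^m$ has no zero on a given semialgebraic subset of $\C^k\setminus\{0\}$ of real dimension less than $2m$.
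\end{enumerate}
\end{lemma}

\begin{proof}
The pairs $(u,v)$ of unit vectors with $v\perp Z_u$ form, modulo $\T$, a set of dimension $2n+2\dim V-d-1<k$. For each pair, the parameters for which $F_u(v)=0$ have codimension at least $k$. So the bad parameters have positive codimension. In (2), each point imposes $2m$ real conditions on the map.
\end{proof}

In particular, $2q+2p-2$ generic vectors suffice in Proposition \ref{reduce}(1), and $2N+2p-3$ suffice in (2). We will do better by using stresses to remove a kernel.

\begin{lemma}\label{perturb}
Let $F,F'$ be systems of $k$ equations on $V$, with $F_u$ of constant rank on $S$. Let $Z_u\subset\ker F_u\cap\ker F'_u$ be a continuous family of subspaces. Suppose that for each $u\in S$ and $v\in\ker F_u\setminus Z_u$, some stress $t$ of $F$ at $u$ has $t\cdot F'_u(v)\ne0$. Then for all small $\epsilon>0$ we have $\ker(F_u+\epsilon F'_u)=Z_u$ for every $u\in S$.
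\end{lemma}

\begin{proof}
Write $v\perp Z_u$ as $v'+\epsilon v''$, with $v'\in\ker F_u$ and $v''\perp\ker F_u$. Then
\[
\epsilon^{-1}(F_u+\epsilon F'_u)(v)=F'_u(v')+F_u(v'')+\epsilon F'_u(v'').
\]
The right side is injective in $(v',v'')$ at $\epsilon=0$. By compactness it is so for small $\epsilon$.
\end{proof}

\section{Vectors which fail phase retrieval}

In this section we define $e(p,q)$, prove the lower bound, and compute some values. Let $X=S/\T=\CP^n$, and let $X_i=\{u_1=\dots=u_i=0\}$ be its $2(n-i)$-skeleton. Let $H=(S\times\C)/\T$, with the diagonal action, regarded as a real plane bundle. All bundles are real and carry metrics, and $qH$ is the sum of $q$ copies of $H$. For characteristic classes and obstructions we refer to \cite{MS}.

\begin{definition}\label{defe}
Let $K_0\supset\dots\supset K_n$ be a finite CW complex and subcomplexes, with $\dim K_i\le2(n-i)$, and let $0\le e\le2n$. A bundle $\xi$ over $K_0$ of rank greater than $2n$ is {\bf $e$-reducible} if $\R^n\oplus\xi$ has $n+\rk\xi-e$ everywhere independent sections whose first $i$ coordinates in $\R^n$ vanish on $K_i$, for each $i$.

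We let $e(p,q)$ be the least $e$ for which a bundle in the stable class $-qH$ is $e$-reducible over $X_0\supset\dots\supset X_n$.
\end{definition}

The sections may be taken orthonormal. Over $K_i$ they have corank $e-i$ in $\R^{n-i}\oplus\xi$. A Stiefel manifold of corank $c$ is $(c-1)$-connected, so every bundle is $2n$-reducible: construct the sections over $K_n,K_{n-1},\dots$ in turn. The next lemma shows that $e(p,q)$ is well defined.

\begin{lemma}
Being $e$-reducible depends only on the stable class of $\xi$.
\end{lemma}

\begin{proof}
Stably equivalent bundles of rank greater than $\dim K_0$ differ by a trivial summand. So we only need to pass from $\xi\oplus\R$ to $\xi$. Let $y$ be the last of the orthonormal sections of $\R^n\oplus\xi\oplus\R$. By general position there is a unit section $s$ of $\xi\oplus\R$, close to $(0,1)$, whose $\xi$-component is nowhere equal to that of $y$. Reflection in $(y-s)^\perp$ exchanges $y$ and $s$, and preserves the first $i$ coordinates over $K_i$. It carries the other sections into $\R^n\oplus s^\perp\cong\R^n\oplus\xi$.
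\end{proof}

\begin{proposition}\label{lower}
In case (1) of Proposition \ref{reduce}, phase retrieval requires $|\Phi|\ge2q+e(p,q)$. In case (2) it requires $|\Phi|\ge2N-1+e(p,N)$.
\end{proposition}

\begin{proof}
The $\alpha_j$ span $U^*$, since otherwise some $F_u$ is zero. After reordering and a projective transformation of $X$, which preserves $H$, we may assume that $X_i=\{\alpha_1=\dots=\alpha_i=0\}$.

In case (1), $F$ embeds $qH$ in $\R^k=\R^n\oplus\R^{k-n}$, where $k=|\Phi|$, and its first $i$ coordinates vanish over $X_i$. Add to both sides a bundle $\xi$ of large rank with $qH\oplus\xi$ trivial. This gives sections as in Definition \ref{defe} for $\R^{k-n}\oplus\xi$, of corank $k-2q$. In case (2), first append the coordinate $\re\langle v,u\rangle$, which gives an embedding of $NH$ in $\R^{k+1}$.
\end{proof}

Recall a theorem of Haefliger and Hirsch.

\begin{theorem}[\cite{HH}]\label{hh}
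The relative homotopy sets of the pair consisting of the odd maps $S^{b-1}\to S^{b+c-1}$ and the linear isometries among them vanish in dimensions at most $2c-2$.
\end{theorem}

\begin{lemma}\label{multiple}
Let $e\ge n+1$, or $e=n=1$. For each $\rho$ there is an $L\geq 1$, depending only on $n$ and $\rho$, such that if $\xi$ is $e$-reducible and $\rk\gamma=\rho$, then $\xi\oplus L\gamma$ is $e$-reducible. The same then holds for every multiple of $L$.
\end{lemma}

\begin{proof}
If $n=1$ then $4\gamma$ is trivial, so assume $e\ge n+1$.

\emph{Claim:} For some $L$ there is a continuous family of odd maps from $S^{b-1}$ to the unit spheres of $L\gamma$, where $b=L\rho$.

\emph{Proof of claim:} It suffices to treat the universal bundle over the Grassmannian of $\rho$-planes in $\R^{\rho+2n}$. Start with an even $L$ such that $b-1$ exceeds the dimension of this space, and with an oriented isometric trivialization over the $1$-skeleton. Let $\mathcal G_b$ be the identity component of the monoid of odd self-maps of $S^{b-1}$. These maps are sections of an oriented sphere bundle over $\mathbb{RP}^{b-1}$. Filtering by skeleta shows that $\pi_i(\mathcal G_b)$ is built from subquotients of the groups $H^j(\mathbb{RP}^{b-1};\pi_{i+j}S^{b-1})$. As $b$ is even, these are finite for $0<i<b-1$, by Serre's finiteness theorem.

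Suppose the family is defined over the $i$-skeleton. The obstruction on an $(i+1)$-cell is an element $\theta\in\pi_i(\mathcal G_b)$. Replace $L$ by $mL$, and the family by its $m$-fold join. The new obstruction is the composite of the $m$ classes $1*\dots*\theta*\dots*1$. These are conjugate under $SO(mb)$, and hence equal. Thus all obstructions vanish if $m=|\pi_i(\mathcal G_b)|$, and the claim follows by induction.

Now join this family with the orthonormal sections for $\xi$. We get a family of odd maps which, over $K_i$, has values in the spheres of $\R^{n-i}\oplus\xi\oplus L\gamma$ and has corank $e-i$. Suppose it is linear over $K_{i+1}$, where $K_{n+1}=\emptyset$. Since $\dim K_i\le2(e-i)-2$, Theorem \ref{hh} deforms it to be linear over $K_i$, relative to $K_{i+1}$. Extend this homotopy over $K_{i-1},\dots,K_0$ in turn, within the corresponding sphere bundles. Descending induction on $i$ gives the required sections.
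\end{proof}

\begin{theorem}\label{values}
We have $e(1,q)=0$, while $e(2,q)$ is $1$ for even $q$ and $2$ for odd $q$. For $p\ge3$ and $q\ge1$:
\begin{enumerate}
\item $p\le e(p,q)\le2p-2$, and $e(p,q)=2p-2$ if and only if $\binom{p+q-2}{p-1}$ is odd.
\item There is an $L_p$ such that $e(p,q)$ depends only on $q$ modulo $L_p$, and
\[
e(p,q)=\begin{cases}p& q\equiv0\pmod{L_p},\\ p-1+j& q\equiv-j\pmod{L_p},\quad 1\le j\le p-1.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $\xi$ is $e$-reducible, its restriction to $X_i$ is stably a bundle of rank $e-i$. Thus $n\le e(p,q)\le2n$. Let $x$ generate $H^2(X)$. For $n\ge2$ the first Pontryagin class of $-qH$ on $X_{n-2}\cong\CP^2$ is $-qx^2$. For a bundle of rank at most $2$ on $\CP^2$ this class is a square. Hence $e(p,q)\ge n+1$; this is the argument of \cite{HK}.

For $e=2n-1$, the sections exist over $X_1$ by connectivity. They extend over the top cell exactly when $w_{2n}(-qH)=\binom{q+n-1}{n}x^n$ vanishes modulo $2$. This gives (1) and the cases $p\le2$.

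Choose $L_p$ to serve in Lemma \ref{multiple} both for $H$ and for a bundle in the class $-H$. For $e\ge n+1$, the $e$-reducibility of the class $jH$ then depends only on $j\in\mathbb Z$ modulo $L_p$. A trivial bundle is $(n+1)$-reducible, which settles $q\equiv0$.

Let $1\le j\le n$. Since $w_{2j}(jH)\ne0$ on $X_{n-j}$, the class $jH$ needs $e\ge n+j$. For $1\le m\le j$, consider the section of $\R^n\oplus jH$ whose only nonzero coordinate in $\R^n$ is $|u_1|^2+\dots+|u_{p-m}|^2$, in position $p-m$, and whose component in $jH$ is
\[
(0,\dots,0,u_p,u_{p-1},\dots,u_{p-m+1}).
\]
These sections vanish in the required coordinates. Let $u_{p-l}$ be the first nonzero entry of $u$. The sections with $m\le l$ have independent components in $\R^n$. Those with $m>l$ lie in $jH$ and have their last nonzero entries in distinct places. So all $j$ are independent, and the class $jH$ is $(n+j)$-reducible.
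\end{proof}

\section{Blocks and programs}

This section prepares two tools. The first is a square system which can multiply by Hermitian forms. The second says that certain functions attached to a grid take few such multiplications. From now on $n\ge1$, and $o\in S$ is fixed.

Let $\Herm$ be the real space of Hermitian forms $h(u)$ on $U$, and let $h_0(u)=\|u\|^2$. For $u\in U$ define $b_u:\Herm\to U$ by $b_u(h)=h(u)u$, and let $B$ be the complex span of these maps. As a tensor $b_u=u\otimes u\otimes\bar u$, so elements of $B$ are symmetric in their first two factors. For $b\in B$ and $u\neq0$ it follows that
\begin{equation}\label{rigid}
b(h)\in\R u\ \text{ for all }h\quad\Longrightarrow\quad b\in\R b_u .
\end{equation}
Indeed, $b=u\otimes Z$ with $Z$ Hermitian, and symmetry forces the range of $Z$ into $\C u$. The map $b\mapsto b(h_0)$ takes $B$ onto $U$. Let $B_0$ be its kernel.

Given a \emph{width} $w$, put
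\[
W=B_0^w\oplus\C^{2n}\ \subset\ \widehat W=B^w\oplus\C^{2n},\qquad C(b,\omega)=\Big(\sum_{l=1}^{2n}l^i\omega_l\Big)_{0\le i<n}\in\C^n,
\]
and let $W_0=W\cap\ker C$. Call an equation on $\widehat W$ \emph{admissible} if $\alpha(o)=1$ and
\[
\beta(b,\omega)=\alpha\big(b_1(h_1)+\dots+b_w(h_w)\big)+\psi(\omega)
\]
for some $h_1,\dots,h_w\in\Herm$ and some functional $\psi$. By \eqref{real} and \eqref{rigid}, the common kernel of all admissible equations at $u\ne0$ is $\{(\xi\otimes b_u,0):\xi\in\R^w\}$. This meets $W$ only in $0$.

\begin{proposition}\label{block}
There are a system $G$ of $k_1=2\dim W$ admissible equations on $W$ and a linear map $\Lambda_1:\C^{k_1}\to\C^{2p}$ such that:
\begin{enumerate}
\item Any $p$ of the $\alpha_j$ are independent, and $G_o$ is invertible.
\item $G_u$ is injective on $W_0$ for all $u\ne0$.
\item $\Lambda_1$ vanishes on
$\cF=\{\tau\in\C^{k_1}:\sum\tau_j\beta_j=\sum\bar\tau_j\beta_j=0\text{ on }W_0\}$.
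\item If $t$ is a stress of $G$ at $u\neq0$ and $\Lambda_1\tau=0$, then $\tau=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider the following property of a system.
\begin{itemize}
\item[$(*)$] If $\tau\in\cF$, $\sum\tau_j\beta_j=0$ on $W$, and for some $u\in S$ all $\tau_j\alpha_j(u)$ are real, then $\tau=0$.
\end{itemize}
By compactness it is an open condition. We give one system which has it.

Choose $2\dim B_0^w$ equations with $\psi=0$ which are invertible on $B_0^w$ at $o$. Add the $4n$ equations $(\alpha_l,\omega_l)$ and $(\alpha_l,\ii\omega_l)$, with any $p$ of these $\alpha_l$ independent. Let $\tau$ be as in $(*)$. On the first group of equations its real and imaginary parts are stresses at $o$, so they vanish. On the $l$-th added pair, the condition $\sum\tau_j\beta_j=0$ gives entries $(\tau_l,\ii\tau_l)$. The reality condition then gives $\tau_l\alpha_l(u)=0$, so at least $n$ of the $\tau_l$ vanish. Since $\tau\in\cF$, the vector $(2\bar\tau_l)_l$ lies in the row space of $C$. It lists the values of a polynomial of degree less than $n$, so it is zero.

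Now take a generic system with property $(*)$. Lemma \ref{generic}(1) gives (2). Taking $u=o$ and $\tau$ real in $(*)$ shows that $G_o$ is invertible. By (2), the stresses at each $u\in S$ have dimension at most $2n$. So the nonzero $\tau$ arising from stresses form a set of dimension at most $4n+1$, and this set misses $\cF$ by $(*)$. Apply Lemma \ref{generic}(2) in $\C^{k_1}/\cF$.
\end{proof}

We call $G$ the \emph{block}. Next we construct the grid. For real $x,y$ put
\[
\rho_1=(x-\ii)(y-\ii),\qquad \rho_2=(x-2\ii)(y-3\ii),\qquad \ell_{x,y}(u)=\sum_{i=0}^nu_{i+1}\rho_1^i\rho_2^{n-i}.
\]
Fix algebraically independent real numbers $x_1,y_1,x_2,y_2,\dots$. For $a=(j,l)$ write $\ell_a=\ell_{x_j,y_l}$ and $c_a=x_j+\ii y_l$. The ratios $\rho_1/\rho_2$ at these points are distinct, so any $p$ of the $\ell_a$ are independent.

Let $\Delta_1(u,x)$ be the resultant in $y$ of $\ell_{x,y}(u)$ and $\overline{\ell_{x,y}(u)}$, both taken of degree $n$. Define $\Delta_2(u,y)$ symmetrically. Both vanish when $\ell_{x,y}(u)=0$. Put $m=2n^2$.

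\begin{lemma}\label{resultant}
For each $u\ne0$, the polynomials $\Delta_1(u,\cdot)$ and $\Delta_2(u,\cdot)$ are nonzero and have degree at most $m$.
\end{lemma}

\begin{proof}
On $\CP^1\times\CP^1$, the form $\ell_{x,y}(u)$ is a product of $n$ members of the pencil spanned by $\rho_1,\rho_2$. The only reducible members are $\rho_1$ and $\rho_2$. The forms $\rho_1,\rho_2,\bar\rho_1,\bar\rho_2$ are linearly independent and pairwise coprime. Hence $\ell_{x,y}(u)$ and its conjugate have no common component, and have finitely many common zeros. Both have bidegree $(n,n)$, which gives the degree bound.
\end{proof}

Given a large integer $R$, let $M=\lceil\sqrt R\rceil$, and let $\cA$ consist of the first $R$ elements of $\{1,\dots,M\}^2$ in lexicographic order. In the compact space $\cZ=S\times(\C\cup\{\infty\})^{\cA}$ define, for $\delta>0$,
\begin{align*}
\cZ_\delta&=\{(u,\zeta):\zeta_a=\ell_a(u)/\delta\text{ for all }a\},\\
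\cZ_0&=\{(u,\zeta):\text{for each }a,\ \zeta_a=\infty\text{ or }\ell_a(u)=0\}.
\end{align*}
The circle $\T$ acts by multiplying all coordinates. Each neighborhood of $\cZ_0$ contains $\cZ_\delta$ for all small $\delta$. We call $a$ \emph{active} at a point if $\zeta_a\ne\infty$. At a point of $\cZ_0$, at most $n$ indices are active.

\begin{definition}
A continuous $\T$-invariant real function $f$ on a neighborhood of $\cZ_0$ has {\bf degree} at most $d$ if, for each $0\le i\le m^2$, there are real polynomials $P_i,Q_i$ of degree at most $d$ with the following property. At every point near $\cZ_0$ whose active indices are $a_1<\dots<a_i$, we have $Q_i\ge1$ and $f=P_i/Q_i$. Here the polynomials are evaluated at the real and imaginary parts of $u,\zeta_{a_1},\dots,\zeta_{a_i},c_{a_1},\dots,c_{a_i}$.
\end{definition}

There is no restriction on the coefficients or on the size of the neighborhood. Averaging over $\T$, we may take $P_i,Q_i$ invariant. Degrees at most add under sums and products, and a positive function has the same degree as its reciprocal.

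\begin{definition}
A {\bf program} of width $w$ and length $R$ is a sequence $T_1,\dots,T_R$ of $w\times w$ matrices with entries in $\Herm$. It {\bf computes} the function on $S$ given by the $(1,1)$ entry of $T_R(u)\cdots T_1(u)$.
\end{definition}

Think of a program as acting on $w$ registers. Since $h_0=1$ on $S$, constant matrices are allowed, and any program can be lengthened. A product of functions is computed by running their programs in succession, clearing all registers but the first in between. A sum of any number of functions needs two more registers, one for the input and one for the running total. In both cases the lengths add, up to a constant factor.

\begin{proposition}\label{fast}
There are $w_0$ and $C_0$, depending only on $n$, with the following property. Let $f_1,\dots,f_s$ have degree at most $d$, where $d\ge2$. Then for small $\delta$ there are a positive function $D_\delta$ on $S$, and functions $f_{i,\delta}$ computed by programs of width $w_0$ and length at most $M(sd)^{C_0}$, such that
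\[
\max_{z=(u,\zeta)\in\cZ_\delta}\big|f_{i,\delta}(u)/D_\delta(u)-f_i(z)\big|\to0\qquad(\delta\to0).
\]
\end{proposition}

\begin{proof}
Replacing $d$ by $sd$, we may use common denominators and treat one function $f$. Let $I=I_1\times I_2$ range over the products of two $m$-element subsets of $\{1,\dots,M\}$. Given $z=(u,\zeta)\in\cZ_\delta$, form $z_I$ by setting $\zeta_a=\infty$ for $a\notin I$. Let $P_I,Q_I$ be the values of the corresponding numerator and denominator at $z_I$. Put
\[
\Omega_I=\prod_{j\notin I_1}\big(|\Delta_1(u,x_j)|^2+\delta\big)^{d+1}\prod_{l\notin I_2}\big(|\Delta_2(u,y_l)|^2+\delta\big)^{d+1},
\]
and let $f_\delta=\sum_I\Omega_IP_I$ and $D_\delta=\sum_I\Omega_IQ_I$.

\emph{Convergence.} Here $R$ is fixed, and all estimates are uniform in $u$. We have $P_I,Q_I=O(\delta^{-d})$. Call $I$ \emph{good} if it contains every $a\in\cA$ with $|\ell_a(u)|\le\sqrt\delta$. For good $I$ the distance from $z_I$ to $z$ tends to $0$. Hence $Q_I\ge1$ and $P_I/Q_I=f(z)+o(1)$.

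Suppose $I$ misses such an $a=(j,l)$, say with $j\notin I_1$. Then $\Delta_1(u,x_j)=O(\sqrt\delta)$. By Lemma \ref{resultant} and compactness, the largest of any $m+1$ of the numbers $|\Delta_1(u,x_{j'})|$ is bounded below. Exchanging a suitable $j'\in I_1$ for $j$ therefore shows that $\Omega_I=O(\delta^{d+1})\max_{I'}\Omega_{I'}$. So the largest weight belongs to a good set, and the other sets contribute $O(\delta)$ times that weight to each sum. This proves positivity and convergence.

\emph{Length.} Here the implied constants depend only on $n$. Give $j$ one of three types, according as all, some or none of the pairs $(j,l)$ lie in $\cA$. At most one $j$ has the middle type. Give $l$ one of two types, according as it is paired with that $j$ in $\cA$ or not. Write $I_1=\{j_1<\dots<j_m\}$ and $I_2=\{l_1<\dots<l_m\}$. Once the types of these indices are fixed, $P_I$ is a fixed $\T$-invariant polynomial of degree $O(d)$ in $u,\bar u$, the $x_{j_i}$ and the $y_{l_i}$. Thus $f_\delta$ is a sum of $d^{O(1)}$ terms. Each is a product of $O(d)$ Hermitian forms, a sum
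\[
\sum_{j_1<\dots<j_m}\ \prod_{i=1}^m\phi_i(j_i)\prod_{j\notin\{j_1,\dots,j_m\}}\big(|\Delta_1(u,x_j)|^2+\delta\big)^{d+1}
\]
with real constants $\phi_i(j)$, and a similar sum over $I_2$. To compute the displayed sum, scan $j=1,\dots,M$, keeping one register for each possible number of indices chosen so far. Multiplying a register by $|\Delta_1(u,x_j)|^2+\delta$ takes $O(1)$ steps and scratch registers. So the scan has width $O(1)$ and length $O(Md)$.
\end{proof}

\section{Vectors which allow phase retrieval}

In this section we attain the bounds of Proposition \ref{lower}. Fix $r_0\in\{0,1\}$, for cases (1) and (2) respectively. For large $q$ we build a system of $2q+e-r_0$ equations on a space of dimension $q$, where $e=e(p,q)$, whose kernels have real dimension $r_0$. We first build one with $r$ surplus kernel directions, and then remove them.

By Theorem \ref{values}, Lemma \ref{multiple} applies to $e$. Let $L$ serve there for the ranks $2$ and $2n^2$, and put
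\[
r=3n+1+2n^2L-e,\qquad k_2=3p+L(n^2+2pn),\qquad w=2pk_2rw_0 .
\]
Fix a block of width $w$, and write
\[
q=q'+L(R\dim W-n^2),\qquad 0\le q'-p(r+r_0)<L\dim W .
\]
Only finitely many pairs $(e,q')$ occur, so we may fix one and let $R$ grow. Below, \emph{bounded degree} and $O(\log M)$ refer to bounds with constants independent of $R$.

\medskip\noindent{\bf The base system.} On $V'=U^{r+r_0}\oplus\C^{q'-p(r+r_0)}$ consider the equations $(\alpha,\beta)$ with
\[
\beta(v',\omega)=\alpha\Big(\sum_i\vartheta_iv'_i\Big)+\psi(\omega),\qquad\vartheta_i\in\R .
\]
Take $2q'-r-r_0+2n+1$ generic ones, preceded by $n$ equations with generic $\alpha$ and with $\beta=0$. By \eqref{real} and Lemma \ref{generic}, the kernel at $u$ is $\{(\xi\otimes u,0):\xi\in\R^{r+r_0}\}$. We may assume that any $p$ forms among these $\alpha_j$ and all the $\ell_a$ are independent.

The stresses form a bundle $\R^n\oplus\nu'$ over $X$, where $\nu'$ has rank $2n+1$ and stable class $-q'H$. As $L$ divides $q-q'$, Lemma \ref{multiple} shows that $\nu'$ is $e$-reducible. The vectors $\tau$ arising from stresses form a set of dimension at most $5n+2$. By Lemma \ref{generic}(2), we can fix a linear map $\Lambda_0$ into $\C^{3p}$ which kills none of the nonzero ones. None of these choices depends on $R$.

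\medskip\noindent{\bf The grid systems.} Let $A(c)$ be a $p\times p$ complex matrix polynomial of degree less than $n$. At a point $(u,\zeta)\in\cZ$, put $u_a=A(c_a)u+\zeta_ao$ for each active $a$. On $\cZ_\delta$ we have $u_a=g_au$, where $g_a=A(c_a)+\delta^{-1}o\,\ell_a$. The grid system is $(G_{g_au}(v_a))_{a\in\cA}$, on the space
\[
V''=\Big\{(v_a)\in W^{\cA}:\sum_ac_a^i\,Cv_a=0\text{ for }0\le i<n\Big\}
\]
of dimension $R\dim W-n^2$.

Let $F$ be the direct sum of the base system and $L$ grid systems, with polynomials $A^{(1)},\dots,A^{(L)}$ and the same $\delta$. It is a system on a space $V$ of dimension $q$, and its number of equations is
\begin{equation}\label{count}
2q'-r-r_0+3n+1+2LR\dim W=2q+e-r_0 .
\end{equation}

We study $F$ as $\delta\to0$. At $z\in\cZ_0$, call an equation \emph{idle} if it is a base equation with $\alpha_j(u)=0$, or belongs to an active block and has $\alpha_j(u_a)=0$. Let $Y_i\subset\cZ_0$ be the set of points with at least $i$ idle equations, so that $Y_0=\cZ_0$.

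\begin{lemma}\label{pieces}
For generic $A^{(1)},\dots,A^{(L)}$, the set $Y_{n+1}$ is empty. For $i\le n$, the set $Y_i$ is a union of $M^{O(1)}$ pieces. On each piece the active set $I$ is constant, and $(u,(\zeta_a)_{a\in I})$ is, up to a scalar, an affine function of at most $n-i$ complex parameters.
\end{lemma}

\begin{proof}
Fix $I$ with $|I|\le n$, and fix $i\le p$ equations, of which $i_0$ are in the base and the rest are in blocks indexed by $I$. Inside $(U\setminus\{0\})\times\C^I$, the conditions $\ell_a(u)=0$ for $a\in I$ and the $i_0$ base conditions define a set of complex dimension at most $p-i_0$. At any of its points, the vectors $A^{(l)}(c_a)u$ for $a\in I$ and $l\le L$ can be prescribed freely. By Proposition \ref{block}(1), the remaining conditions are then $i-i_0$ independent affine conditions on the polynomials. So for generic polynomials the solution set has dimension at most $p-i$. It is the part of a linear subspace where $u\ne0$. Normalize a coordinate of $u$ to be $1$.
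\end{proof}

In particular $u_a\ne0$ whenever $a$ is active at a point of $\cZ_0$. This is an open condition on $A$. We also take all $A^{(l)}(c_a)$ invertible, so that all $g_a$ are invertible for small $\delta$.

We now extend the stresses of one grid system to $\cZ$. For $z\in\cZ$ let $\nu_z$ consist of the pairs $(\lambda,t)$ as follows. The entry $\lambda$ is a polynomial of degree less than $n$ with values in $(\C^n)^*$. The entry $t=(t_a)$ has $t_a\in\R^{k_1}$, with $t_a=0$ for inactive $a$. For active $a$ we require
\begin{equation}\label{stress}
\sum_j\tau_{a,j}\beta_j=\lambda(c_a)\circ C\ \text{ on }W,\qquad\text{where }\tau_{a,j}=t_{a,j}\overline{\alpha_j(u_a)} .
\end{equation}
On $\cZ_\delta$ this says exactly that $t$ is a stress, and $\lambda$ is then a fixed linear function of $\tau$. Summing over active indices, define
\[
\Lambda''(\lambda,t)=\Big(\lambda,\Big(\sum_ac_a^i\Lambda_1\tau_a\Big)_{i<n}\Big),\qquad
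E(\lambda,t)=\Big(\Lambda''(\lambda,t)\otimes u,\Big(\sum_ac_a^it_a\Big)_{i<n}\Big).
\]
Thus $\Lambda''$ has values in $\C^{n^2+2pn}$, and $E$ has values in a Euclidean space independent of $R$. The subspace $E\nu_z$ is unchanged by the action of $\T$ on $z$.

\begin{lemma}\label{limit}
Near $\cZ_0$, the space $\nu_z$ has real dimension $2n^2$ and $E$ is injective on it. The orthogonal projection $\Pi(z)$ onto $E\nu_z$ is continuous jointly in $z$ and $A$, and its entries have bounded degree. For $z\in\cZ_0$, the kernel of $\Lambda''$ on $\nu_z$ consists of the pairs $(0,t)$ with $t$ supported on idle equations.
\end{lemma}

\begin{proof}
Suppose $|\zeta_a|$ is large. Since $G_o$ is invertible, so is $G_{u_a}$, with inverse of norm $O(1/|\zeta_a|)$. Thus \eqref{stress} determines $t_a=O(|\lambda|/|\zeta_a|)$. Since $\alpha_j(o)=1$, we have $\tau_a=\bar\zeta_at_a+O(|t_a|)$, and so
\[
\bar\tau_a=(\zeta_a/\bar\zeta_a)\tau_a+O(|t_a|).
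\]
By \eqref{stress}, $\tau_a$ therefore satisfies the linear equations defining $\cF$ up to $O(|t_a|)$. Proposition \ref{block}(3) gives $\Lambda_1\tau_a=O(|t_a|)$. Hence $t_a$ and $\Lambda_1\tau_a$ are real linear functions of $\lambda$ which are continuous, and zero, at $\zeta_a=\infty$.

Take a point of $\cZ_0$ with active set $I$. Near it, eliminate $t_a$ for $a\notin I$ in this way. The remaining equations define a real linear map from the $(\lambda,(t_a)_{a\in I})$ to $(W^*)^I$. At the given point this map is onto, by Proposition \ref{block}(2) and because the at most $n$ values $\lambda(c_a)$ are arbitrary. So nearby its kernel varies continuously and has dimension $2n^2$. At the given point $E$ is injective, because $n$ Vandermonde sums determine the at most $n$ vectors $t_a$. This also persists nearby.

At points with a given number, at most $m^2$, of active indices, $\nu_z$ is the kernel of a matrix $\mathsf T$. Both $\mathsf T$ and $E$ are polynomial matrices, of bounded size and degree, in $u$ and the active $\zeta_a,c_a$ and their conjugates. By the above and compactness, near $\cZ_0$ the matrix $\mathsf T$ has a uniformly bounded right inverse and $E$ is uniformly bounded below on $\ker\mathsf T$. We have
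\[
\mathsf Q=1-\mathsf T^*(\mathsf T\mathsf T^*)^{-1}\mathsf T,\qquad
\Pi=E\mathsf Q\,(\mathsf QE^*E\mathsf Q+1-\mathsf Q)^{-1}\mathsf QE^* .
\]
Both inverted matrices have determinant bounded away from zero, so Cramer's rule bounds the degree.

Finally, let $z\in\cZ_0$ and $\Lambda''(\lambda,t)=0$. Then $\lambda=0$, so each active $t_a$ is a stress of $G$ at $u_a$. The Vandermonde sums give $\Lambda_1\tau_a=0$, and Proposition \ref{block}(4) gives $\tau_a=0$. The converse is clear.
\end{proof}

A grid system has $2\dim V''+2n^2$ equations. So for small $\delta$ it is injective, and $\ker F_u$ is the kernel of the base system. The stresses of $F$ are identified with the fibers over $\cZ_\delta$ of
\[
\cE_z=\R^n\oplus\nu'_u\oplus\operatorname{range}\Pi^{(1)}(z)\oplus\dots\oplus\operatorname{range}\Pi^{(L)}(z).
\]
This is a bundle of rank $r+e$ inside a fixed Euclidean space. Its orthogonal projection $\Pi_\cE$ has bounded degree; for the base summand this holds because the base system is fixed and has constant rank.

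Together, $\Lambda_0\tau$ and the $L$ maps $\Lambda''$ give a real linear map $\Lambda:\cE_z\to\C^{k_2}$, whose matrix is conjugate linear in $u$. For $z\in\cZ_0$, its kernel depends only on the set of idle equations, and its dimension is their number.

\begin{proposition}\label{sections}
For suitable $A^{(1)},\dots,A^{(L)}$, there are sections $s_1,\dots,s_r$ of $\cE$ near $\cZ_0$, of degree $O(\log M)$, such that $\Lambda s_1,\dots,\Lambda s_r$ are independent over $\R$ at every point of $\cZ_0$.
\end{proposition}

\begin{proof}
Fix $\epsilon>0$, small in terms of $n$ and $r$. Choose the generic polynomials so close to one generic $A$ that $\|\Pi^{(l)}-\Pi^{(1)}\|<\epsilon$ on $\cZ_0$ for all $l$.

\medskip\noindent{\bf Step 1:} \emph{Sections independent of $R$.} The map $\Psi(z)=(uu^*,\Pi^{(1)}(z))$ has values in a fixed compact manifold $\Gamma\subset\R^{k_3}$, the product of $X$ and a Grassmannian. Let $\gamma$ be the tautological bundle of the Grassmannian. On $\cZ_0$, the fiber of $\R^n\oplus\nu'\oplus L\gamma$ at $\Psi(z)$ is within $\epsilon$ of $\cE_z$, as measured by projections.

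Let $K$ be the union of the closed cubes of the lattice $\mu\mathbb Z^{k_3}$ which come within $3\mu\sqrt{k_3}$ of $\Gamma$. Choose $\mu$ so small that the nearest point map $\pi:K\to\Gamma$ is continuous, and that fibers at points of $\Gamma$ within $6\mu\sqrt{k_3}$ of each other differ by less than $\epsilon$. Let $K_i$ be the $2(n-i)$-skeleton of $K$.

By cellular approximation, the induced map $K_0\to X$ is homotopic to one taking each $K_i$ into $X_i$. So $\pi^*\nu'$ is $e$-reducible. By Lemma \ref{multiple}, so is $\pi^*(\nu'\oplus L\gamma)$. Take the resulting $r$ orthonormal sections, and approximate them within $\epsilon$ on $K_0$ by polynomial maps $\Sigma_1,\dots,\Sigma_r$. Choose $\epsilon'>0$ so that these polynomials change by less than $\epsilon$ within distance $\epsilon'$ of any point of $K_0$.

\medskip\noindent{\bf Step 2:} \emph{Thresholds.} We claim that there are $\theta\in[0,\mu]^{k_3}$ and $\eta=M^{-O(1)}<\mu/2$ such that, for every $i$ and $z\in Y_i$, at most $2(n-i)$ of the coordinates $\Psi_l(z)$ lie within $\eta$ of $\theta_l+\mu\mathbb Z$.

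On a piece from Lemma \ref{pieces}, $\Psi$ is a rational function of bounded degree in at most $2(n-i)$ real parameters. Normalizing $u$ introduces no square roots, since invariant polynomials are even in $(u,\zeta)$. Counting monomials shows that any $2(n-i)+1$ coordinates of $\Psi$ satisfy on this piece a polynomial equation $P=0$ of bounded degree. Scale $P$ so that its largest coefficient has modulus $1$.

If all these coordinates are within $\eta$ of their thresholds at some point, then $|P(\theta+\mu\mathbf k)|=O(\eta)$ for one of boundedly many integer vectors $\mathbf k$. By the Remez inequality \cite{BG}, the subset of a fixed cube on which such a polynomial is $O(\eta)$ has measure $O(\eta^{1/\deg P})$. There are $M^{O(1)}$ pieces, so a suitable $\eta=M^{-O(1)}$ leaves some $\theta$ available.

\medskip\noindent{\bf Step 3:} \emph{Rounding.} On a fixed interval containing the range of $\Psi_l$, the function $y\mapsto\mu\lfloor(y-\theta_l)/\mu\rfloor$ is a constant plus $\mu$ times a sum of boundedly many translates of the Heaviside function. Their arguments lie in a fixed interval $[-C_1,C_1]$. Following \cite{N}, replace the Heaviside function by
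\[
\frac{\Theta(y)^2}{\Theta(y)^2+\Theta(-y)^2},\qquad \Theta(y)=\prod_{0\le j\le\log_2(C_1/\eta)}(y+2^j\eta)^{m'} .
\]
This has values in $[0,1]$. For $\eta\le y\le C_1$, all the ratios $|2^j\eta-y|/(2^j\eta+y)$ are at most $1$, and one is at most $1/3$. So the error is at most $9^{-m'}$ for $\eta\le|y|\le C_1$.

Apply the resulting rational functions to the coordinates of $\Psi$, with $m'$ a large constant. We get a map $\widetilde\Psi$ of degree $O(\log M)$. By Step 2, for $z\in Y_i$ the point $\widetilde\Psi(z)$ is within $\epsilon'$ of a point of $K_i$ which is itself within $3\mu\sqrt{k_3}$ of $\Psi(z)$. Put
\[
s'_l=\Pi_\cE\,\Sigma_l(\widetilde\Psi).
\]
These sections have degree $O(\log M)$. On $\cZ_0$ they are within $O(\epsilon)$ of an orthonormal family, and on $Y_i$ their $i$-th coordinates are $O(\epsilon)$.

\medskip\noindent{\bf Step 4:} \emph{Avoiding the kernel.} Only finitely many subspaces occur as kernels of $\Lambda$ over $\cZ_0$. Choose generic real functionals $\phi_1,\dots,\phi_n$ within $\epsilon$ of the first $n$ coordinate functionals. Then $(\phi_1,\dots,\phi_i)$ is injective on each such kernel of dimension $i$. Let $d_1,\dots,d_n$ be the basis of the summand $\R^n$ dual to the $\phi_i$.

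Let $\chi_i\ge0$ be the sum of the principal minors of order $r+e-i+1$ of the real matrix $\Pi_\cE\Lambda^*\Lambda\Pi_\cE$. It has bounded degree, and its zero set in $\cZ_0$ is $Y_i$. Put
\[
s_l=s'_l-\sum_{i=1}^n\frac{\epsilon''}{\epsilon''+\chi_i}\,\phi_i(s'_l)\,d_i .
\]
Since $\phi_i(s_l')=O(\epsilon)$ on $Y_i$, compactness makes the correction $O(\epsilon)$ on all of $\cZ_0$ once $\epsilon''>0$ is small. So the $s_l$ are independent. At a point with exactly $i$ idle equations, $\phi_1,\dots,\phi_i$ vanish on their span. That span therefore meets $\ker\Lambda$ only in $0$.
\end{proof}

It remains to let the blocks compute these sections.

\begin{theorem}\label{main}
For every $p\ge1$ there is a $q_0$ such that the following holds for all $q\ge q_0$. Let $\Phi_1$ and $\Phi_2$ do phase retrieval on $\C^p$ and $\C^q$, and let $\C^N=\C^p\oplus\C^q$.
\begin{enumerate}
\item The least size of a family $\Phi$ such that $\Phi\cup\Phi_1\cup\Phi_2$ does phase retrieval on $\C^N$ is $2q+e(p,q)$.
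\item The least size of a family $\Phi$ such that $\Phi\cup\Phi_2$ does phase retrieval on $\C^N$ is $2N-1+e(p,N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds are Proposition \ref{lower}. For $p=1$, generic vectors attain them. For $p\ge2$ we continue with the system $F$.

\medskip\noindent{\bf Step 1:} \emph{The program.} Put $\sigma_l=\ii\,\overline{\Lambda s_l}\in\C^{k_2}$. With the bilinear dot product,
\[
\im(\Lambda s_{l'}\cdot\sigma_l)=\re\langle\Lambda s_{l'},\Lambda s_l\rangle ,
\]
and this matrix is uniformly positive definite near $\cZ_0$. The matrices $\sigma_lu^*$ are $\T$-invariant, and $\sigma_l=(\sigma_lu^*)u$. Apply Proposition \ref{fast} to the $2pk_2r$ real and imaginary parts of their entries. The programs have length $M(\log M)^{O(1)}$, which is less than $R$ when $q$ is large.

Let $\tilde\sigma_l(u)$ be the matrix of computed values, applied to $u$. Then $\tilde\sigma_l/D_\delta-\sigma_l\to0$ uniformly on $\cZ_\delta$. Fix a small $\delta$. On the stresses of $F$ we have $\Lambda t=\widetilde\Lambda\tau$ for a constant complex matrix $\widetilde\Lambda$. We conclude:
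\begin{itemize}
\item[$(**)$] For each $u\in S$ and nonzero $\xi\in\R^r$, there is a stress $t$ at $u$ with $\im\big(\widetilde\Lambda\tau\cdot\sum_l\xi_l\tilde\sigma_l(u)\big)\ne0$.
\end{itemize}

Run the programs side by side, as one program $T_1,\dots,T_R$ of width $w$. Let $\mathsf I:\R^r\to\R^w$ copy $\xi_l$ into the first register of each program belonging to $\sigma_l$. Reading off those registers gives a complex linear map $\mathsf O:U^w\to\C^{k_2}$ with
\[
\mathsf O\big((T_R(u)\cdots T_1(u)\,\mathsf I\xi)\otimes u\big)=\sum_l\xi_l\tilde\sigma_l(u).
\]

\medskip\noindent{\bf Step 2:} \emph{Running it in the blocks.} Number the blocks of the first grid system $a=1,\dots,R$, and fix a linear right inverse $\iota:U\to B$ of $b\mapsto b(h_0)$. Let $\kappa\geq0$. For $v\in V$, define $\varrho_0=\mathsf I(v'_1,\dots,v'_r)\in U^w$ and, recursively,
\begin{align*}
(b_a,\omega_a)&=v_a+\kappa(\iota g_a\varrho_{a-1},0)\in\widehat W,\\
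(\varrho_a)_i&=g_a^{-1}\sum_{j=1}^w b_{a,j}\big((T_a)_{ij}\circ g_a^{-1}\big).
\end{align*}
Here $\iota g_a$ acts on each component. All of these vectors are complex linear in $v$. So replacing $G_{g_au}(v_a)$ by $G_{g_au}(b_a,\omega_a)$ gives a system $F^\kappa$ on $V$. It has the same $\alpha_j$ as $F$, and $F^0=F$.

Fix $u\in S$ and $\xi\in\R^{r+r_0}$. Give the base variables the value $(\xi\otimes u,0)$, and set the variables of the other grid systems to zero. If $\varrho_{a-1}=\xi'\otimes u$ with $\xi'\in\R^w$, choose $v_a$ so that
\[
b_a=\kappa\|g_au\|^{-2}\,\xi'\otimes b_{g_au},\qquad\omega_a=0 .
\]
Evaluation at $h_0$ shows that $v_a\in W$. Also $Cv_a=0$, so the constraints defining $V''$ hold. The equations of the block hold because they are admissible, and
\[
\varrho_a=\kappa\|g_au\|^{-2}\,(T_a(u)\xi')\otimes u .
\]
We obtain a vector $v(\xi)\in\ker F^\kappa_u$. For $\kappa>0$, the corresponding $\mathsf O\varrho_R$ is a positive multiple of $\sum_{l\le r}\xi_l\tilde\sigma_l(u)$.

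Now $\ker F_u$ has real dimension $r+r_0$. So for small $\kappa$ the vectors $v(\xi)$ make up all of $\ker F_u^\kappa$. The rank is thus constant, and the stress spaces vary continuously with $(u,\kappa)$. By compactness, $(**)$ holds for $F^\kappa$ with some fixed small $\kappa>0$.

\medskip\noindent{\bf Step 3:} \emph{Removing the kernel.} Let $F'$ have the same $\alpha_j$, and let $\beta'_j(v)$ be the $j$-th entry of $\widetilde\Lambda^{T}\mathsf O\varrho_R$. Then
\[
t\cdot F'_u(v)=\im(\widetilde\Lambda\tau\cdot\mathsf O\varrho_R).
\]
By $(**)$, Lemma \ref{perturb} applies with $Z_u=\{v(\xi):\xi_1=\dots=\xi_r=0\}$. Since the $\alpha_j$ agree, $F^\kappa+\epsilon F'$ is again a system. Its kernel at $u$ is $Z_u$, and by \eqref{count} it has $2q+e(p,q)-r_0$ equations.

If $r_0=0$ then $Z_u=0$. Define $\varphi_j$ by $\langle(u,v),\varphi_j\rangle=\alpha_j(u)+\beta_j(v)$. Proposition \ref{reduce}(1) gives (1).

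For (2), take $r_0=1$ and use $N$ in place of $q$. Identify $U$ with the summand of $V$ carrying $v'_{r+1}$, so that $Z_u=\R u$. On this summand $\beta_j=\vartheta_j\alpha_j$ with $\vartheta_j$ real. Add small real multiples of $\alpha_j(v'_{r+1})$ to the $\beta_j$, to make every $\vartheta_j$ nonzero. By compactness the kernels are unchanged. Replacing $\alpha_j$ by $\vartheta_j\alpha_j$, we have $\alpha_j=\beta_j|_U$, and Proposition \ref{reduce}(2) applies.
\end{proof}

\begin{example}
\rm Let $q$ and $N$ be large. Joining $\C^2$ to $\C^q$ takes $2q+1$ vectors for even $q$ and $2q+2$ for odd $q$. Joining $\C^3$ to $\C^q$ takes $2q+3$ vectors if $q\equiv0,3\pmod4$, and $2q+4$ otherwise. For $p\ge3$ and $N\equiv-j\pmod{L_p}$, with $1\le j\le p-1$, extending phase retrieval from a subspace of codimension $p$ takes exactly $2N+p-2+j$ vectors.
\end{example}

The lower bound in case (2) also holds for $q=0$. It shows that phase retrieval on $\C^N$ needs at least $2N-1+e(N,N)$ vectors, which for $N=4$ recovers the bound $11$ of \cite{HK}. Our construction does not reach that case.

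\begin{problem}
Does Theorem \ref{main} hold for every $q\geq1$? Is the least number of vectors doing phase retrieval on $\C^N$ equal to $2N-1+e(N,N)$?
\end{problem}

\begin{thebibliography}{CCJW}

\bibitem[BCE]{BCE} R. Balan, P. Casazza and D. Edidin, \emph{On signal reconstruction without phase}, Appl. Comput. Harmon. Anal. \textbf{20} (2006), 345--356.

\bibitem[BC]{BC} M. Ben-Or and R. Cleve, \emph{Computing algebraic formulas using a constant number of registers}, SIAM J. Comput. \textbf{21} (1992), 54--58.

\bibitem[BG]{BG} Yu. A. Brudnyi and M. I. Ganzburg, \emph{On an extremal problem for polynomials in $n$ variables}, Math. USSR Izv. \textbf{7} (1973), 345--356.

\bibitem[CCJW]{CCJW} J. Cahill, P. G. Casazza, J. Jasper and L. M. Woodland, \emph{Phase retrieval}, arXiv:1508.06687 (2015).

\bibitem[CEHV]{CEHV} A. Conca, D. Edidin, M. Hering and C. Vinzant, \emph{An algebraic characterization of injectivity in phase retrieval}, Appl. Comput. Harmon. Anal. \textbf{38} (2015), 346--356.

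\bibitem[FF]{FF} H. Federer and W. H. Fleming, \emph{Normal and integral currents}, Ann. of Math. \textbf{72} (1960), 458--520.

\bibitem[F]{F} J. Finkelstein, \emph{Pure-state informationally complete and ``really'' complete measurements}, Phys. Rev. A \textbf{70} (2004), 052107.

\bibitem[HH]{HH} A. Haefliger and M. W. Hirsch, \emph{Immersions in the stable range}, Ann. of Math. \textbf{75} (1962), 231--241.

\bibitem[HMW]{HMW} T. Heinosaari, L. Mazzarella and M. M. Wolf, \emph{Quantum tomography under prior information}, Comm. Math. Phys. \textbf{318} (2013), 355--374.

\bibitem[HK]{HK} M. Huang and J. Kim, \emph{Phase retrieval in $\C^4$ requires exactly eleven measurements}, arXiv:2607.27719 (2026).

\bibitem[K]{K} M. Kim, \emph{Nineteen vectors and a certificate of their phase-retrieval injectivity in $\C^6$}, arXiv:2608.06822 (2026).

\bibitem[MS]{MS} J. W. Milnor and J. D. Stasheff, \emph{Characteristic Classes}, Princeton University Press, 1974.

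\bibitem[N]{N} D. J. Newman, \emph{Rational approximation to $|x|$}, Michigan Math. J. \textbf{11} (1964), 11--14.

\bibitem[V]{V} C. Vinzant, \emph{A small frame and a certificate of its injectivity}, Proc. SampTA 2015, 197--200.

\bibitem[WX]{WX} Y. Wang and Z. Xu, \emph{Generalized phase retrieval: measurement number, matrix recovery and beyond}, Appl. Comput. Harmon. Anal. \textbf{47} (2019), 423--446.

\end{thebibliography}

\end{document}
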